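# Threshold-Free Online Regression: Errors Majorized by the Noise up to an Optimal Logarithmic Remainder

Claude

*Autonomous unpublished manuscript*

## Abstract

The Passive-Aggressive (PA) method controls prediction errors only at the threshold it is given. We show that one predictor can control them at all thresholds, and in all symmetric norms, at once. We assume bounded instances, labels and comparators and a known horizon $T$. Relative to every linear comparator, the error vector of our predictor lies within Euclidean distance $O(\log T)$ of a vector weakly majorized by that comparator's noise. The bound is dimension-free, and the order $\log T$ is optimal in high dimension. This predictor is not efficient. A polynomial-time variant amplifies the noise by a factor of at most 3, and by at most 2 when errors are measured against the labels. The factor 2 is optimal. Improving the factor 3 in polynomial time would learn $m$-juntas on $d$ variables in time $2^{O(m)}d^{O(\sqrt m)}$. Methods that fix their weight vector before seeing the instance attain no constant factor.

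## 1 Introduction

Online regression methods are often judged by how much of the noise in the labels reaches their predictions. The least-mean-squares (LMS) algorithm has gain one in energy: its squared errors sum to at most the squared noise plus a constant (Hassibi et al., 1996). This says little about the tails of the errors. The PA method (Crammer et al., 2006) addresses the other extreme. If the noise never exceeds the threshold $\varepsilon$, its errors stay below $2\varepsilon$, apart from an excess of bounded energy.

The threshold must be chosen in advance. Shi et al. (2024) identify this choice as a main weakness of PA. Their APAS framework adapts $\varepsilon$ by gradient steps on a one-round surrogate loss. The surrogate is evaluated along the algorithm's own trajectory and does not describe the distribution of the errors. This leaves a more basic question open: can one predictor have the guarantee of every threshold simultaneously, and at what price?

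We answer this question for bounded data and a known horizon:

- **Gain one in every symmetric norm:** One deterministic predictor has errors majorized by the noise, up to a Euclidean remainder $O(\log T)$ (Theorem 2). Its squared tracking error also exceeds that of any given reference forecast by at most a constant.
- **Optimal remainder:** In high dimension, gain one forces a remainder $\Omega(\log T)$, even for a single known threshold (Theorem 4).
- **Efficient algorithm:** A bank of $O(\sqrt T)$ PA runs and one scalar proximal step per round give gain 3. The gain for the tracking error is 2 (Theorem 3).
- **Optimal constants:** Each entry below is the least gain attainable with a polylogarithmic remainder (Theorems 5 and 6). The lower bound for the starred entry is conditional on the hardness of learning juntas.

| Predictors | Error against the comparator | Tracking error |
|---|---|---|
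| Unrestricted | 1 | 2 |
| Polynomial time | 3* | 2 |
| Weight fixed before the instance (LMS, PA, APAS) | no finite gain | no finite gain |

**Notation:** We write $(z)_+=\max\{z,0\}$ and apply scalar operations to vectors entrywise. For $\mathbf v\in\mathbb R^T$, $v_k^*$ is the $k$-th largest of the $|v_t|$, and $S_k(\mathbf v)=v_1^*+\dots+v_k^*$. The convex hull of all signed permutations of $\mathbf v$ is $\mathcal O(\mathbf v)$. Distances are Euclidean.

## 2 Preliminaries

### 2.1 Online Regression and Noise Gain

In round $t$ the learner sees $\mathbf x_t\in\mathbb R^N$, predicts $\hat y_t$, and then sees $y_t$. Before predicting, it may also receive an arbitrary reference forecast $p_t$, such as the clipped output of ridge regression or APAS. Otherwise we put $p_t=0$.

**Assumption 1.** *The horizon $T\ge3$ is known, $\|\mathbf x_t\|_2\le1$, and $y_t,p_t\in[-1,1]$. Comparators satisfy $\|\mathbf u\|_2\le1$.*

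A comparator $\mathbf u$ defines a noise vector $\mathbf n$ and an error vector $\mathbf e$. The tracking error $\mathbf r$ does not depend on $\mathbf u$:
$$n_t=y_t-\mathbf u^{\mathsf T}\mathbf x_t,\qquad e_t=\hat y_t-\mathbf u^{\mathsf T}\mathbf x_t,\qquad r_t=\hat y_t-y_t .$$
The relation $\mathbf v\in\mathcal O(\mathbf n)$ is weak majorization of $|\mathbf v|$ by $|\mathbf n|$. It holds if and only if $S_k(\mathbf v)\le S_k(\mathbf n)$ for all $k$ (Marshall et al., 2011). We also use
$$S_k(\mathbf v)=\min_{\theta\ge0}\Big[k\theta+\sum_t(|v_t|-\theta)_+\Big],\qquad\text{attained at }\theta=v_k^*. \tag{1}$$

**Definition.** A predictor has *error gain $g$ with remainder $\rho$* if, on every sequence satisfying Assumption 1,
$$\mathbb E\max_{\mathbf u}\operatorname{dist}\big(\mathbf e,\,g\,\mathcal O(\mathbf n)\big)^2\le\rho^2 .$$
The expectation is over the predictor's randomness. *Tracking gain* is defined with $\mathbf r$ in place of $\mathbf e$.

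For a deterministic predictor, error gain $g$ gives, for all $\mathbf u$, $p\ge1$ and $\varepsilon\ge0$,
$$\|\mathbf e\|_p\le g\|\mathbf n\|_p+\rho\,T^{(1/p-1/2)_+},\qquad \big\|(|\mathbf e|-g\varepsilon)_+\big\|_2\le g\big\|(|\mathbf n|-\varepsilon)_+\big\|_2+\rho . \tag{2}$$
The reason is that a convex function invariant under signed permutations is maximized over $\mathcal O(\mathbf n)$ at $\mathbf n$. The same argument applies to every symmetric norm. When $g=1$, it also shows that the Moreau envelope $M_\varphi(z)=\min_s[\varphi(z-s)+s^2/2]$ of every even convex penalty $\varphi$ satisfies
$$\sum_tM_\varphi(e_t)\le\sum_t\varphi(n_t)+\rho^2/2 .$$

Majorization is a standard route to simultaneous guarantees in offline optimization (Goel and Meyerson, 2006). Omniprediction serves many losses with one forecast, but post-processes it separately for each loss (Gopalan et al., 2022; Liu et al., 2026). Multicalibration can be added to a given forecaster with little harm to its squared loss (Lee et al., 2022; Foster and Hart, 2023). The additive $\sqrt T$ terms typical of calibration bounds are too large to give (2) with a polylogarithmic $\rho$.

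For independent samples, Amortila et al. (2024) keep the amplification of sup-norm misspecification to a constant factor. The closest idea is that of Bousquet et al. (2019). They construct a density estimate that is approximately no farther from each candidate than the truth is, in one fixed metric.

### 2.2 Passive-Aggressive Method

Let $\ell_t=(|\mathbf w_t^{\mathsf T}\mathbf x_t-y_t|-\varepsilon)_+$ and $\ell_t^\star=(|n_t|-\varepsilon)_+$. Starting from $\mathbf w_1=\mathbf 0$, we use the update
$$\mathbf w_{t+1}=\mathbf w_t+\operatorname{sign}(y_t-\mathbf w_t^{\mathsf T}\mathbf x_t)\,\tau_t\mathbf x_t,\qquad \tau_t=\min\{\gamma,\ell_t\}. \tag{3}$$
For unit instances this is PA-I with aggressiveness $\gamma$, and it is PA when $\gamma=\infty$. Expanding $\|\mathbf w_{t+1}-\mathbf u\|_2^2$ and summing gives the inequality of Crammer et al. (2006):
$$\sum_t\tau_t(2\ell_t-\tau_t-2\ell_t^\star)\le1 .$$
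If $\gamma=\infty$ and $\|\mathbf n\|_\infty\le\varepsilon$, this yields $\sum_t(|e_t|-2\varepsilon)_+^2\le\sum_t\ell_t^2\le1$. For finite $\gamma$ we have $\tau_t(2\ell_t-\tau_t)\ge2\gamma(\ell_t-\gamma)_+$, so
$$\sum_t(\ell_t-\gamma)_+\le\sum_t\ell_t^\star+\frac1{2\gamma}. \tag{4}$$

## 3 Proposed Method

We first describe a betting framework and the bets that produce gain one. We then give an efficient variant and state the guarantees of both.

### 3.1 Betting Framework

We use defensive forecasting (Levin, 1976; Vovk et al., 2005). The learner selects a probability distribution $P$ on $[-1,1]$ and predicts its mean $\hat y$.

A *bet* consists of an initial weight and, for each round, a multiplier $\mu_t(P,y)>0$ that is known before $y_t$. The multiplier is continuous in $(P,y)$, with the weak topology on $P$, and satisfies $\int\mu_t(P,y)\,dP(y)=1$. We use finitely many bets, whose initial weights sum to at most one.

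**Algorithm 1** Threshold-Free Predictor

1. **Initialize** the weight $W_b$ of each bet $b$.
2. **for** $t=1,\dots,T$ **do**
3. &emsp;Choose $P_t$ with $\sum_bW_b\,\mu_{b,t}(P_t,y)\le\sum_bW_b$ for all $y\in[-1,1]$;
4. &emsp;Predict the mean $\hat y_t$ of $P_t$ and observe $y_t$;
5. &emsp;Multiply each $W_b$ by $\mu_{b,t}(P_t,y_t)$;
6. **end for**

**Proposition 1.** *The distribution in Line 3 exists. Every bet with initial weight $\pi$ satisfies $\sum_t\log\mu_t(P_t,y_t)\le\log(1/\pi)$.*

The proof is in Appendix A.1. Our first bet protects the reference forecast. It has initial weight $1/2$ and multiplier
$$1+(\hat y-p_t)(\hat y-y)/16. \tag{5}$$

### 3.2 Adapting to All Thresholds

A convex penalty is a mixture of hinges $(z-c)_+$. In our setting the kinks $c$ depend on the unknown comparator and thresholds. The remaining bets guess the kinks with increasing precision.

Put $s_i=i/T$ for $i=1,\dots,T$, and $\gamma_j=2^{-j}$ for $j=0,\dots,\lfloor\log_2T\rfloor$. A *guess at level $j$* has two parts:

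- a list of at most $4^j$ pairs $(t',\sigma)\in\{1,\dots,T\}\times\{\pm1\}$, which defines $a_t^j=\gamma_j\sum_{(t',\sigma):\,t'\le t}\sigma\,\mathbf x_{t'}^{\mathsf T}\mathbf x_t$;
- a sequence $\theta_1^j\le\dots\le\theta_T^j$ of multiples of $\gamma_j$ in $[0,2]$.

A *chain of depth $j$* consists of one guess at each level $0,\dots,j$. In round $t$ it defines the brackets
$$U_i^j=\min\Big\{3,\ \min_{l\le j}(a_t^l+\theta_i^l+2\gamma_l)\Big\},\qquad L_i^j=\max_{l\le j}(a_t^l+\theta_i^l-2\gamma_l).$$
For $\omega\in[0,1]$, set $b_i^{-1}=U_i^{-1}=3$ and
$$b_i^j=\begin{cases}U_i^j&\text{if }\hat y<U_i^j+(17+\omega)s_i,\\ L_i^j&\text{otherwise.}\end{cases} \tag{6}$$
Thus a kink is approached from above until the prediction is known to lie beyond it, and from below afterwards. This switch lets the slack in Jensen's inequality pay for the variance of all levels together.

Define $\eta_j=1/(64\gamma_j^2)$ and
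$$f^j_{t,\omega}(z)=\frac1T\sum_{i:\,s_i\le\gamma_j}\Big[(z-b_i^j)_+-(z-b_i^{j-1})_+\Big].$$
Each chain of depth $j$ receives a bet with initial weight $T^{-14\cdot4^j}$ and multiplier
$$\mu_t(P,y)=\int_0^1\frac{\exp(-\eta_jf^j_{t,\omega}(y))}{\mathbb E_{z\sim P}\exp(-\eta_jf^j_{t,\omega}(z))}\,d\omega . \tag{7}$$
It also receives a mirrored bet of the same weight, obtained by reflecting $P$ and $y$ about zero.

These bets are admissible. For a fixed chain and round, the function $f^j_{t,\omega}$ has finitely many possible forms. The measure of the set of $\omega$ producing each form is continuous in $\hat y$, so (7) is continuous.

There are at most $(2T+1)^{4^l}(T+1)^{2^{l+1}+1}\le T^{8\cdot4^l}$ guesses at level $l$, and hence at most $T^{11\cdot4^j}$ chains of depth $j$. The initial weights of the chain bets therefore sum to at most $2\sum_jT^{-3\cdot4^j}<1/2$.

### 3.3 Efficient Algorithm

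Algorithm 1 uses exponentially many bets and a fixed-point step. The efficient variant bets only on the outputs of PA.

Let $\gamma$ range over the powers of two in $[1/(2\sqrt T),1]$, and let $\varepsilon$ range over the multiples of $\gamma$ in $[0,2]$. For each pair, run (3) and let $a_t^{\varepsilon,\gamma}$ be its prediction clipped to $[-1,1]$. Define the tube penalty
$$f_t^{\varepsilon,\gamma}(z)=\big(|z-a_t^{\varepsilon,\gamma}|-\varepsilon-\gamma\big)_+ .$$

**Algorithm 2** Efficient Threshold-Free Predictor

1. **Initialize** $W_0=1/2$ and $W_{\varepsilon,\gamma}=\gamma^2/12$.
2. **for** $t=1,\dots,T$ **do**
3. &emsp;Set $F_t=\sum_{\varepsilon,\gamma}\frac\gamma4W_{\varepsilon,\gamma}f_t^{\varepsilon,\gamma}$;
4. &emsp;Predict $\hat y_t=\arg\min_{z\in[-1,1]}\big[F_t(z)+\frac{W_0}{32}(z-p_t)^2\big]$ and observe $y_t$;
5. &emsp;Multiply $W_0$ by (5), and $W_{\varepsilon,\gamma}$ by $1+\frac\gamma4\big(f_t^{\varepsilon,\gamma}(\hat y_t)-f_t^{\varepsilon,\gamma}(y_t)\big)$;
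6. &emsp;Update every PA run by (3);
7. **end for**

The weight update is the Prod rule of Cesa-Bianchi et al. (2007). Reconciling tubes of different widths follows the spirit of Lepski (1990). There are $O(\sqrt T)$ runs, and Line 4 is solved by sorting the edges of the tubes. A round costs $O(\sqrt T(N+\log T))$ arithmetic operations.

### 3.4 Gain Analysis

Both algorithms are deterministic, so the following bounds also hold for adaptively chosen data.

**Theorem 2.** *Under Assumption 1, there is an absolute constant $C$ such that Algorithm 1 satisfies, for every comparator,*
$$\operatorname{dist}\big(\mathbf e,\mathcal O(\mathbf n)\big)\le C\log T .$$
*Hence it has error gain 1 and tracking gain 2, with remainder $C\log T$. Moreover,*
$$\sum_t(\hat y_t-y_t)^2+\frac12\sum_t(\hat y_t-p_t)^2\le\sum_t(p_t-y_t)^2+23. \tag{8}$$

**Theorem 3.** *Under Assumption 1, Algorithm 2 has error gain 3 and tracking gain 2, with remainder $O(\log T)$ independent of $N$. It also satisfies (8).*

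The proofs are in Appendices A and B. By (8), both algorithms inherit any squared-loss regret bound of the reference forecast, up to an additive constant. The error-gain statements extend to unbounded labels if the labels are clipped to $[-1,1]$, since clipping can only reduce $|n_t|$.

For comparison with Section 2.2, suppose that $\|\mathbf n\|_\infty\le\varepsilon$. PA must be told $\varepsilon$, and it controls the errors beyond $2\varepsilon$. Algorithm 1 is not told $\varepsilon$ and achieves
$$\sum_t(|e_t|-\varepsilon)_+^2=O(\log^2T).$$

## 4 Lower Bounds

All results in this section allow randomized predictors and use data satisfying Assumption 1.

### 4.1 The Remainder

**Theorem 4.** *There is $c>0$ such that, for all large $T$, all $N\ge T$ and every predictor, some sequence satisfies*
$$\mathbb E\max_{\mathbf u:\ \|\mathbf n\|_\infty\le1/4}\ \sum_t\big(|e_t|-\tfrac14\big)_+^2\ \ge\ c\log^2T .$$
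*Consequently, the optimal dimension-free remainder at error gain 1 is $\Theta(\log T)$.*

The proof is in Appendix C. One logarithm comes from a knockout tournament among comparators. The other comes from repeatedly combining the survivors, which reuses one unit of norm at logarithmically many scales.

### 4.2 The Gain

Call a predictor *proper* if $\hat y_t=\mathbf w_t^{\mathsf T}\mathbf x_t$, with $\mathbf w_t$ chosen before $\mathbf x_t$ is seen. This includes PA under every rule for adapting its threshold.

**Theorem 5.** *Already for $N=1$, each of the following forces a remainder of at least $c_g\sqrt T$, where $c_g>0$ depends only on $g$:*

*(a) error gain $g<1$;*

*(b) tracking gain $g<2$;*

*(c) any finite error gain or tracking gain $g$, if the predictor is proper.*

The proof is in Appendix D. A remainder of order $\sqrt T$ is achieved by always predicting zero.

### 4.3 Running Time

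An *$m$-junta* is a function $\{\pm1\}^d\to\{0,1\}$ that depends on $m$ coordinates. To our knowledge, no algorithm learns juntas in time $2^{O(m)}d^{o(m)}$. Under the uniform distribution, the best exponent of $d$ known to us is about $0.6m$ (Mossel et al., 2004; Valiant, 2015).

**Theorem 6.** *Fix $a,\alpha>0$ and put $\rho=N^aT^{1/2-\alpha}$. Suppose that a predictor runs in time polynomial in $N$ and $T$ and has one of the following properties, for a constant $g$:*

*(a) it has error gain $g<3$ with remainder $\rho$;*

*(b) given $\varepsilon$, it ensures $\mathbb E\max_{\mathbf u:\|\mathbf n\|_\infty\le\varepsilon}\sum_t(|e_t|-g\varepsilon)_+^2\le\rho^2$, where $g<2$.*

*Then $m$-juntas are PAC learnable to error $\tau$, under every distribution, in time $(2^md^{\sqrt m}/\tau)^{O(1)}$.*

The proof is in Appendix E. Unless such a learner exists, Algorithm 2 has the best gain possible in polynomial time. So does PA when the threshold is known.

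## 5 Conclusions

For bounded online linear regression, the threshold of PA need not be selected. The gain-one property of LMS extends to all thresholds and all symmetric norms together, at an optimal dimension-free remainder of order $\log T$. In polynomial time the best gain is 3, conditional on the hardness of learning juntas.

Our predictors use the instance before predicting, and Theorem 5(c) shows that this is necessary. The results therefore concern regression and do not carry over to portfolio selection. We do not bound a general side loss, and we assume that the norm bound and the horizon are known.

# Appendix

## A Proof of Theorem 2

The proof rests on the following inequality for mixtures of hinges, which is established in Appendix A.2.

**Proposition 7.** *There is $\Lambda=O(\log^2T)$ such that, under Assumption 1, for every comparator and all $0\le\theta_1\le\dots\le\theta_T\le2$, Algorithm 1 satisfies*
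$$\frac1T\sum_{i,t}\big(|e_t|-\theta_i-26s_i\big)_+\le\frac1T\sum_{i,t}\big(|n_t|-\theta_i\big)_++\Lambda . \tag{9}$$

The support function of $\mathcal O(\mathbf n)$ is $h(\boldsymbol\lambda)=\sum_k\lambda_k^*n_k^*$. Suppose first that the entries of $\boldsymbol\lambda$ are nonnegative multiples of $1/T$. For every $i\ge1$, put
$$s_i=i/T,\qquad k_i=\#\{t:\lambda_t\ge s_i\},\qquad\theta_i=n^*_{k_i},$$
with the conventions $n_0^*=2$ and $S_0=0$. The $\theta_i$ are nondecreasing. Inequality (9) remains true when indices $i>T$ are included, because their terms on the left vanish. By (1),
$$\begin{aligned}\sum_t\lambda_t|e_t|\le\frac1T\sum_iS_{k_i}(\mathbf e)&\le\frac1T\sum_i\Big[k_i(\theta_i+26s_i)+\sum_t(|e_t|-\theta_i-26s_i)_+\Big]\\&\le\frac1T\sum_iS_{k_i}(\mathbf n)+\frac{26}T\sum_ik_is_i+\Lambda .\end{aligned}$$
The first term equals $h(\boldsymbol\lambda)$. Also $\frac1T\sum_ik_is_i=\frac12\sum_t\lambda_t(\lambda_t+1/T)\le\|\boldsymbol\lambda\|_2^2$.

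For general $\boldsymbol\lambda$, round each $|\lambda_t|$ down to a multiple of $1/T$. Since $|e_t|\le2$, we obtain
$$\boldsymbol\lambda^{\mathsf T}\mathbf e-h(\boldsymbol\lambda)\le26\|\boldsymbol\lambda\|_2^2+\Lambda+2 .$$
Let $\mathbf v$ be the projection of $\mathbf e$ onto $\mathcal O(\mathbf n)$, let $D=\|\mathbf e-\mathbf v\|_2$, and take $\boldsymbol\lambda=(\mathbf e-\mathbf v)/52$. Then $h(\boldsymbol\lambda)=\boldsymbol\lambda^{\mathsf T}\mathbf v$, so the left side is $D^2/52$. Therefore
$$D^2\le104(\Lambda+2)=O(\log^2T).$$
The tracking bound follows from $\mathbf r=\mathbf e-\mathbf n$ and $\mathbf v-\mathbf n\in2\mathcal O(\mathbf n)$.

It remains to prove (8). Let $z_t=(\hat y_t-p_t)(\hat y_t-y_t)/16$. We have $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, so Proposition 1 applied to the bet (5) gives $\sum_t(z_t-z_t^2)\le\log2$. Multiply by 32 and use
$$32z_t=(\hat y_t-y_t)^2-(p_t-y_t)^2+(\hat y_t-p_t)^2,\qquad32z_t^2\le\tfrac12(\hat y_t-p_t)^2 .$$
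Since $32\log2<23$, this proves (8). □

### A.1 Proof of Proposition 1

We use the following inequality of Fan (1972). Let $X$ be a compact convex subset of a Hausdorff topological vector space. If $\psi:X\times X\to\mathbb R$ is lower semicontinuous in its first argument and concave in its second, then
$$\min_P\sup_Q\psi(P,Q)\le\sup_P\psi(P,P).$$
Let $X$ be the set of distributions on $[-1,1]$, and take $\psi(P,Q)=\sum_bW_b\int\mu_{b,t}(P,y)\,dQ(y)$. Then $\psi(P,P)=\sum_bW_b$ for every $P$. Taking $Q$ to be a point mass shows that $P_t$ exists.

The total weight never increases. Hence every final weight is at most one, which is the second claim. □

### A.2 Proof of Proposition 7

The argument is a chaining with brackets (Ossiander, 1987) over sequential covers (Rakhlin et al., 2015). The covers encode the updates of a mistake-bounded learner, as in Ben-David et al. (2009).

**The correct chain.** Fix $\mathbf u$ and a level $j$. Start from $\mathbf w=\mathbf 0$. In round $t$, while $|(\mathbf u-\mathbf w)^{\mathsf T}\mathbf x_t|>\gamma_j$, add $\sigma\gamma_j\mathbf x_t$ to $\mathbf w$, where $\sigma$ is the sign of that inner product.

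Each addition lowers $\|\mathbf u-\mathbf w\|_2^2$ by at least $\gamma_j^2$, so there are at most $4^j$ additions. Their list satisfies $|a_t^j-\mathbf u^{\mathsf T}\mathbf x_t|\le\gamma_j$ for all $t$. Let $\theta_i^j$ be $\theta_i$ rounded down to a multiple of $\gamma_j$.

For these guesses, the kink $c=\mathbf u^{\mathsf T}\mathbf x_t+\theta_i\in[-1,3]$ lies in the nested intervals $[L_i^j,U_i^j]$, each of length at most $4\gamma_j$. Hence $|b_i^j-b_i^{j-1}|\le8\gamma_j$ for all $j\ge0$. Once (6) switches to the lower bracket, it uses the lower bracket at all deeper levels.

**The variance of one level.** Fix $t$ and $\omega$, and let $\mathbb E$ denote expectation over $z\sim P_t$. Define
$$g_i^j(z)=\begin{cases}(b_i^j-z)_+-(b_i^{j-1}-z)_+&\text{if the switch for }i\text{ occurred before level }j,\\(z-b_i^j)_+-(z-b_i^{j-1})_+&\text{otherwise.}\end{cases}$$
Then $0\le g_i^j\le8\gamma_j$, and $f^j_{t,\omega}$ equals $\frac1T\sum_{i:s_i\le\gamma_j}g_i^j$ plus a constant. So the oscillation of $f^j_{t,\omega}$ is at most $8\gamma_j^2$, and
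$$\eta_j\operatorname{Var}f^j_{t,\omega}\le\frac{2\eta_j}{T^2}\sum_{i:\,s_i\le\gamma_j}\ \sum_{i'\le i}\mathbb E\,g_i^jg_{i'}^j\le\frac1T\sum_{i:\,s_i\le\gamma_j}\frac{s_i}{4\gamma_j}\,\mathbb Eg_i^j. \tag{10}$$

Whenever $\eta|f-\mathbb Ef|\le1$, we have $\log\mathbb Ee^{-\eta(f-\mathbb Ef)}\le\eta^2\operatorname{Var}f$. Apply Proposition 1 to (7), and use Jensen's inequality in $\omega$. This gives
$$\sum_t\int_0^1\Big[\mathbb Ef^j_{t,\omega}-f^j_{t,\omega}(y_t)-\eta_j\operatorname{Var}f^j_{t,\omega}\Big]d\omega\le\frac{14\cdot4^j\log T}{\eta_j}=896\log T. \tag{11}$$

**Summing the levels.** Let $J_i$ be the last level with $\gamma_j\ge s_i$, so that $s_i\le\gamma_{J_i}<2s_i$. Sum (11) over $j$, insert (10), and telescope. Since $(z-3)_+=0$ on $[-1,1]$, we get
$$\frac1T\sum_{i,t}\int_0^1\Psi_{i,t,\omega}\,d\omega\le896(1+\log_2T)\log T, \tag{12}$$
where
$$\Psi_{i,t,\omega}=\mathbb E(z-b_i^{J_i})_+-(y_t-b_i^{J_i})_+-\sum_{j\le J_i}\frac{s_i}{4\gamma_j}\mathbb Eg_i^j .$$
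Drop the indices $i,t,\omega$, and write $J=J_i$ and $b=b^J$. We claim that
$$\Psi\ge(\hat y-c-26s)_+-(y-c)_+ . \tag{13}$$

*Case 1: there is no switch up to level $J$.* Then $b=U^J\ge c$ and $\sum_j\mathbb Eg^j=\mathbb E(z-b)_+$. Since $s\le\gamma_j$ for $j\le J$, we get $\Psi\ge-(y-c)_+$. Moreover $\hat y-c<4\gamma_J+18s\le26s$. This proves (13).

*Case 2: the switch occurs at level $j_0\le J$.* Put $\Delta=\hat y-c$. Rule (6) at levels $j_0$ and $j_0-1$ gives
$$17s\le\Delta\le8\gamma_{j_0}+18s\le26\gamma_{j_0}.$$
For $j_0=0$ the upper bound holds because $\Delta\le2$.

Let $G=\mathbb E(c-z)_+$. Since $\hat y$ is the mean of $P_t$, we have $\mathbb E(z-c)_+=\Delta+G$. Also $b=L^J\in[c-8s,c]$. Therefore
$$\mathbb E(z-b)_+-(y-b)_+\ge\Delta+G-(y-c)_+-8s .$$
The sum in $\Psi$ splits into three parts.

- For $j<j_0$, the $\mathbb Eg^j$ sum to $\mathbb E(z-U^{j_0-1})_+\le\Delta+G$. These levels contribute at most $\frac s{4\gamma_{j_0}}(\Delta+G)\le6.5s+G/4$.
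- Level $j_0$ contributes at most $2s$.
- For $j>j_0$, the $\mathbb Eg^j$ sum to at most $\mathbb E(b-z)_+\le G$. These levels contribute at most $G/4$.

Hence $\Psi\ge\Delta-17s-(y-c)_+$. Since $\Delta\ge17s$, this proves (13).

Finally, $\hat y_t-c=e_t-\theta_i$ and $y_t-c=n_t-\theta_i$. So (12) and (13) give (9) with $e_t,n_t$ in place of their absolute values. The mirrored bets, applied with the comparator $-\mathbf u$, give the same inequality for $-e_t,-n_t$. Since $\theta_i\ge0$, adding the two inequalities proves (9). □

## B Proof of Theorem 3

For each $\gamma$ there are at most $3/\gamma$ thresholds, so the initial weights sum to at most one. In round $t$ the total weight changes by
$$\frac{W_0}{16}(\hat y_t-p_t)(\hat y_t-y_t)+F_t(\hat y_t)-F_t(y_t).$$
This is nonpositive by the optimality condition for the convex problem in Line 4. All weights thus remain at most one, and (8) follows as in Appendix A.

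Fix $\mathbf u$ and $k\ge\log T$. Let $\gamma$ be the largest power of two not exceeding $\sqrt{\log T/k}$. Let $\varepsilon$ be the least multiple of $\gamma$ that is at least $n_k^*$. Drop these superscripts, and put
$$A=\sum_tf_t(\hat y_t),\qquad B=\sum_tf_t(y_t).$$
By (4),
$$B\le\sum_t(|n_t|-n_k^*)_++\frac1{2\gamma}\le2k+\frac1{2\gamma}. \tag{14}$$

Since $0\le f_t\le2$, we have $\sum_t(f_t(\hat y_t)-f_t(y_t))^2\le2(A+B)$. The final weight of this run is at most one, so
$$\frac\gamma4(A-B)-\frac{\gamma^2}8(A+B)\le\log\frac{12}{\gamma^2}\le\log(48T).$$
Rearranging and using (14),
$$A-B\le2\gamma B+\frac{8\log(48T)}\gamma=O\big(\sqrt{k\log T}\big).$$

By (1) and (14),
$$S_k(\mathbf a-\mathbf y)\le k(\varepsilon+\gamma)+B\le S_k(\mathbf n)+2k\gamma+\frac1{2\gamma},\qquad S_k(\hat{\mathbf y}-\mathbf a)\le k(\varepsilon+\gamma)+A .$$
Both are at most $S_k(\mathbf n)+O(\sqrt{k\log T})$. The triangle inequality now gives
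$$S_k(\mathbf r)\le2S_k(\mathbf n)+\kappa\sqrt k,\qquad S_k(\mathbf e)\le3S_k(\mathbf n)+\kappa\sqrt k,$$
with $\kappa=O(\sqrt{\log T})$. For $k<\log T$ these bounds hold trivially, since all entries are at most 2 in absolute value.

Let $\mathbf q=(i^{-1/2})_{i\le T}$, so that $S_k(\mathbf q)\ge\sqrt k$. Then
$$\mathbf e\in\mathcal O(3\mathbf n^*+\kappa\mathbf q)\subseteq3\mathcal O(\mathbf n)+\kappa\mathcal O(\mathbf q).$$
The same holds for $\mathbf r$ with 2 in place of 3. The remainder is at most $\kappa\|\mathbf q\|_2=O(\log T)$. □

## C Proof of Theorem 4

Put $m=\lfloor\frac14\log_2T\rfloor$, $J=\lfloor m/8\rfloor$, $M=2^{3m}$ and $K=2^{2m}$. We draw a random sequence in $\mathbb R\times\mathbb R^M\times\mathbb R^M$, independently of the predictor.

**Players and matches.** There are two teams, $+$ and $-$. In each generation $j=0,\dots,J$, each team has $M$ players. A player of generation $j$ carries a set $A\subseteq\{1,\dots,M\}$ with $|A|\le2^j$, and the vector $\mathbf z=2^{-j/2}\mathbf 1_A$. In generation 0, the sets of each team are the $M$ singletons.

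A generation consists of $m$ knockout stages. In each stage, the remaining players of opposite teams are paired in index order. The signs $\sigma$ of the matches are drawn uniformly subject to exactly half being positive. In each match, the player of team $\sigma$ stays.

After $m$ stages, each team has $K$ survivors. Every player of the next generation chooses two parents independently and uniformly among its team's survivors. It carries the union of their sets.

Let $w_j=2^{-(J-j)/2}$. A match of generation $j$ between $\mathbf z^+$ and $\mathbf z^-$ is presented as the round
$$\mathbf x=\tfrac12\big(1-\tfrac34w_j,\ \mathbf z^+,\ -\mathbf z^-\big),\qquad y=\sigma w_j/16 .$$
For large $T$ there are at most $2M(J+1)\le T$ matches. The remaining rounds have $\mathbf x=\mathbf 0$ and $y=0$.

Choose a champion uniformly among the $2K$ final survivors. Let $\sigma^*$ be its team and $\mathbf v$ its vector. Set $\mathbf u=\frac12(1,\mathbf v,\mathbf 0)$ if $\sigma^*=+$, and $\mathbf u=\frac12(-1,\mathbf 0,\mathbf v)$ otherwise. The *pedigree* consists of the champion and its ancestors.

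**A likely event.** Let $E$ be the event that:

1. the pedigree is a full binary tree of distinct players;
2. every other player of team $\sigma^*$ in generations $1,\dots,J$ has a parent whose set is disjoint from the champion's set.

Condition on the match results and the champion's index, which are independent of the parent choices. Reveal the champion's ancestry one choice at a time. Then do the same for a fixed player outside the pedigree, one parent after the other. Call a choice a *collision* if it hits a player already discovered.

Each of the two explorations reveals at most $2^{J+1}$ choices. Each choice is a collision with conditional probability at most $2^{J+1}/K$. Condition 1 fails only if the first exploration has a collision. Condition 2 fails for the fixed player only if the second has at least two, one for each parent.

With $\zeta=4^{J+1}/K$, a union bound gives
$$\Pr(E^c)\le\zeta+JM\zeta^2\le\zeta+16J\,2^{-m/2}=o(1).$$

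**The noise on $E$.** Consider a match of generation $j$, and let $\mathbf z$ be the vector of its player from team $\sigma^*$. Then
$$4\sigma^*(\mathbf u^{\mathsf T}\mathbf x-y)=1-\tfrac34w_j+\mathbf v^{\mathsf T}\mathbf z-\tfrac14\sigma^*\sigma w_j .$$
If that player is in the pedigree, then $\mathbf v^{\mathsf T}\mathbf z=w_j$ and $\sigma=\sigma^*$, so the right side equals 1. Otherwise $0\le\mathbf v^{\mathsf T}\mathbf z\le w_j/2$, and the right side lies in $[0,1]$. Thus $\|\mathbf n\|_\infty\le1/4$ on $E$.

**The errors.** On $E$, a match won by a pedigree member has $\sigma\mathbf u^{\mathsf T}\mathbf x=1/4+w_j/16$. If $\sigma\hat y\le0$ in this match, then $|e_t|-1/4\ge w_j/16$.

The pedigree has $2^{J-j}=w_j^{-2}$ positions in generation $j$, and the occupant of each won $m$ matches. Let $X$ be the sum of $(w_j/16)^2\,\mathbf 1\{\sigma\hat y\le0\}$ over all generations, positions and such matches. Then
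$$X\le X_{\max}:=\frac{(J+1)m}{256},\qquad\text{and}\qquad\sum_t\big(|e_t|-\tfrac14\big)_+^2\ge X\ \text{ on }E.$$

Fix a position and a stage of its generation. Given the history through that stage, the occupant is uniformly distributed among the winners of the stage. Indeed, the two teams are equally likely, every player survives each later stage with probability $1/2$, and the champion and the parents are chosen uniformly.

In the first quarter of the matches of a stage, each sign has conditional probability at least $1/3$. So the occupant's match satisfies $\sigma\hat y\le0$ with probability at least $1/12$. Hence
$$\mathbb E[X\mathbf 1_E]\ge\big(\tfrac1{12}-o(1)\big)X_{\max}=\Omega(\log^2T).$$
Some fixed sequence attains this average, where a maximum over no comparators is read as zero. The last assertion follows from Theorem 2 and from $\mathcal O(\mathbf n)\subseteq[-\frac14,\frac14]^T$. □

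## D Proof of Theorem 5

Let $\mathbf v$ stand for $\mathbf e$ or $\mathbf r$, and let $D=\max_{\mathbf u}\operatorname{dist}(\mathbf v,g\mathcal O(\mathbf n))$, so that $\mathbb ED^2\le\rho^2$. For every comparator and every $\beta>0$,
$$\#\{t:|v_t|\ge g\|\mathbf n\|_\infty+\beta\}\le D^2/\beta^2,\qquad\|\mathbf v\|_1\le g\|\mathbf n\|_1+D\sqrt T. \tag{15}$$

For (a), take $x_t=1$ and $y_t=0$. The comparators $u=\pm1$ both have $\|\mathbf n\|_1=T$, and one of them has $\|\mathbf e\|_1\ge T$. Thus $D\ge(1-g)\sqrt T$.

For (b) and (c) we may assume $g\ge1$. Each round is independently *rare* with probability $q=\beta/(8g)$, where $\beta$ is specified below. A rare round has $(x_t,y_t)=(1,1)$. A *common* round has $y_t=0$.

- For (b), common rounds have $x_t=1$. Take $u=1/2$ and $\beta=(2-g)/4$. Call a round *flagged* if $\hat y_t\ge\beta$.
- For (c), common rounds have $x_t=1/(4g)$. Take $u=1$ and $\beta=1/(8g)$. Call a round *flagged* if $w_t\ge1/2$.

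In both cases the flag is independent of whether the round is rare. An unflagged rare round has $|v_t|\ge g\|\mathbf n\|_\infty+\beta$ for the comparator $u$. A flagged common round has $|v_t|\ge\beta$ for the comparator 0.

Let $\phi$ be the expected fraction of flagged rounds. By (15),
$$q(1-\phi)T\le\rho^2/\beta^2,\qquad\beta(1-q)\phi T\le gqT+\rho\sqrt T .$$
If $\phi\le1/2$, the first inequality gives $\rho\ge\beta\sqrt{qT/2}$. Otherwise the second gives $\rho\ge\beta\sqrt T/8$. □

## E Proof of Theorem 6

The reduction applies a one-sided guarantee to each term of a formula, an idea from reliable learning (Kalai et al., 2012). Assume $g\ge1$ and $m\ge2$. Let $F$ be the junta. Put $\delta=(3-g)/10$ in case (a) and $\delta=(2-g)/5$ in case (b).

**Features.** We use the Chebyshev approximation of a conjunction (Nisan and Szegedy, 1994). Let $C_k$ be the Chebyshev polynomial of degree $k$, and set
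$$Q(i)=C_k\Big(\frac i{m-1}\Big)\Big/C_k\Big(\frac m{m-1}\Big).$$
We have $C_k(1+h)\ge\frac12(1+\sqrt{2h})^k$ for $h\ge0$. Hence some $k=O(\sqrt m\log(1/\delta))$ gives $Q(m)=1$ and $|Q(i)|\le\delta$ for $0\le i\le m-1$.

For an assignment $b$ to the relevant coordinates, let $q_b(z)$ be $Q$ evaluated at the number of those coordinates on which $z$ agrees with $b$. Then $q_b=1$ on the subcube $b$, and $|q_b|\le\delta$ elsewhere.

Let $\mathbf x(z)$ list all multilinear monomials of degree at most $k$. Pad it with zeros to a length $N\le4(d+1)^k$ that is a power of four, and divide it by $\sqrt N$. By Parseval's identity, every polynomial of degree at most $k$ that is bounded by one on the cube has a coefficient vector of norm at most one. Put $s=1/(3\sqrt N)$.

**Case (a).** Use the labels $y=2sF(z)$. For each $b$ on which $F=1$, there is a comparator with
$$\mathbf u_b^{\mathsf T}\mathbf x(z)=s\big(1+2q_b(z)\big).$$
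Its noise is at most $s(1+2\delta)$ in absolute value.

Classify $z$ as positive if $\hat y\ge\delta s$. A missed positive example in the subcube $b$ has
$$|e_t|>(3-\delta)s\ge gs(1+2\delta)+\delta s .$$
Apply (15) to each $\mathbf u_b$, and then to the comparator $\mathbf 0$. This gives
$$\#\{\text{missed positives}\}\le\frac{2^mD^2}{\delta^2s^2},\qquad\#\{\text{positive predictions}\}\le\frac6\delta\,\#\{\text{positive examples}\}+\frac{D\sqrt T}{\delta s}.$$

If one class has probability below $\tau$, a constant classifier suffices. Otherwise we can sample from each class by rejection. Feed the predictor independent examples, each drawn from the positive class with probability $q=\delta\tau/100$ and from the negative class otherwise. Output the classifier used in a uniformly random round.

Its expected error rates on the positive and negative classes are at most
$$\frac{2^m\rho^2}{\delta^2s^2qT}\qquad\text{and}\qquad\frac{12q}\delta+\frac{2\rho}{\delta s\sqrt T}.$$
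Both are at most $\tau/4$ for some $T=(2^mN/\tau)^{O(1)}$.

**Case (b).** Use the labels $y=s(2F(z)-1)$ and the threshold $\varepsilon=s(1+2\delta)$. For every $b$, take the comparator with
$$\mathbf u_b^{\mathsf T}\mathbf x(z)=2s\,(2F(b)-1)\,q_b(z).$$
Its noise is at most $\varepsilon$ in absolute value.

Classify by the sign of $\hat y$. A mistake in the subcube $b$ has $|e_t|\ge2s\ge g\varepsilon+\delta s$. The expected number of mistakes is therefore at most $2^m\rho^2/(\delta s)^2$. On independent examples from the target distribution, the classifier of a random round has expected error at most $\tau/4$ for the same choice of $T$.

In both cases, Markov's inequality, repetition and validation against the two constant classifiers give a PAC learner. Its running time is $(2^mN/\tau)^{O(1)}=(2^md^{\sqrt m}/\tau)^{O(1)}$. □
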